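\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\simp}{\blacktriangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Optimization via Lattice Polymorphisms with\\ Nearly Linear Queries and Logarithmically Many Rounds}
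\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown-Cohen and Raghavendra showed that a function $f:[q]^n\to\R^+$ with a measure-preserving, transitive symmetric fractional polymorphism can be minimized to within $\eps\norm f_\infty$ using $\poly(n,1/\eps)$ value queries, for fixed $q$. These functions are exactly the ones that are submodular for some total order on $[q]$.

In this work, we weaken the hypothesis and sharpen the conclusion. We allow the meet and join polymorphism of an arbitrary finite lattice, which need not be distributive or modular, and which preserves measure only when the lattice is a chain. We obtain the same error with $\tilde O(nq^2/\eps^2)$ queries, made in $O(\eps^{-1}\log n\log q)$ adaptive rounds, and in time polynomial in $n$, $q$ and $1/\eps$. Up to logarithmic factors, the dependence of the queries on $n$ and of the rounds on $\eps$ is optimal.
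\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}

Many efficient algorithms owe their existence to a way of combining several solutions into new ones. For constraint satisfaction problems this observation has grown into a classification: operations called polymorphisms determine, for example, which finite-valued problems are tractable \cite{TZ16}. The algorithms in that theory inspect the individual constraints. When the objective is a black box, the operations are all that an algorithm has to work with, and one would like to know how much speed they can supply.

\paragraph{Fractional polymorphisms.}
An operation $p:[q]^k\to[q]$ acts on $k$ points of $[q]^n$ one coordinate at a time. We always take $k\ge2$.

\begin{definition}
A distribution $\cP$ over $k$-ary operations is a \emph{fractional polymorphism} of $f:[q]^n\to\R$ if
\[
\E_{p\sim\cP}\,f\big(p(x^{1},\dots,x^{k})\big)\le\frac1k\sum_{j}f(x^{j})\qquad\text{for all }x^1,\dots,x^k\in[q]^n.
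\]
It is \emph{measure preserving} if $\Pr_p[p(a_1,\dots,a_k)=c]=|\{j:a_j=c\}|/k$ for all $a_1,\dots,a_k,c$. It is \emph{transitive symmetric} if each operation in its support is invariant under a transitive group of permutations of the arguments.
\end{definition}

Our starting point is the main theorem of Brown-Cohen and Raghavendra.

\begin{theorem}[\cite{BR15}]\label{thm:br}
Fix a measure-preserving, transitive symmetric $\cP$. If $f:[q]^n\to\R^+$ admits $\cP$, then a randomized algorithm finds $x$ with $f(x)\le\min f+\eps\norm f_\infty$ using $\poly(n,1/\eps)$ value queries.
\end{theorem}

\paragraph{Lattices.}
A basic source of symmetric polymorphisms is a lattice order on $[q]$: apply $\wedge$ or $\vee$, each with probability $1/2$. The functions admitting this polymorphism are the \emph{submodular} ones,
\[
f(x\wedge y)+f(x\vee y)\le f(x)+f(y).
\]
The meet and join of two incomparable elements differ from both, so this polymorphism preserves measure only on chains. The loss matters. The proof of Theorem~\ref{thm:br} evaluates the convex extension of $f$, and for this it needs operations that leave marginals unchanged.

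\paragraph{Rounds.}
Besides the number of queries, we count the \emph{rounds} in which they are made. All queries in a round are chosen before any of them is answered. The algorithm behind Theorem~\ref{thm:br} is a sequential descent method with polynomially many rounds.

\subsection{Our Results}

Our main result is an algorithm for all finite lattices whose query count is nearly linear in $n$ and whose round count is logarithmic in $n$.

\begin{theorem}\label{thm:main}
Let $L_1,\dots,L_n$ be lattices with at most $q$ elements each, where $q\ge2$. Let $f:L_1\times\dots\times L_n\to\R$ be submodular, and put $M=\max f-\min f$. There is a randomized algorithm that, given the lattices and $\eps\in(0,1/2]$, outputs $x$ with
\[
\E f(x)\le\min f+\eps M .
\]
It makes
\[
O\Big(\frac{nq^2}{\eps^2}\log^6\frac{nq}{\eps}\Big)\ \text{ value queries in }\ O\Big(\frac{\log(2n)\log q}{\eps}\Big)\ \text{ rounds},
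\]
and it runs in time $\poly(n,q,1/\eps)$. The implied constants are absolute.
\end{theorem}

Markov's inequality and parallel repetition turn the expectation into a high-probability guarantee. The next proposition shows that Theorem~\ref{thm:main} covers every function that Theorem~\ref{thm:br} does. It is essentially known from the theory of conservative valued CSPs \cite{KZ13,KTZ15}, and we give a short proof in Section~\ref{sec:chains}.

\begin{proposition}\label{prop:chain}
For every measure-preserving, transitive symmetric $\cP$ there is a total order on $[q]$, computable from $\cP$, under which all functions admitting $\cP$ are submodular.
\end{proposition}

\begin{corollary}
The conclusion of Theorem~\ref{thm:br} holds with $\tilde O(nq^2/\eps^2)$ queries and $O(\eps^{-1}\log(2n)\log q)$ rounds. These bounds do not depend on $\cP$ or on its arity.
\end{corollary}

The new class is strictly larger. Take the diamond with three atoms and rank function $\operatorname{rk}$. The function $f(x_1,x_2)=\operatorname{rk}(x_1\vee x_2)$ is submodular. If a total order lists the atoms as $a<b<c$, then $f(a,b)+f(b,c)=4>3=f(a,c)+f(b,b)$. By Proposition~\ref{prop:chain}, $f$ has no polymorphism of the kind required in Theorem~\ref{thm:br}.

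Taking $\eps=1/(3B)$ in Theorem~\ref{thm:main} gives exact minimization for small integer ranges.

\begin{corollary}
A submodular function from a product of $n$ lattices of size at most $q$ to $\{0,\dots,B\}$ can be minimized exactly, with probability at least $2/3$, using $\tilde O(nq^2B^2)$ queries in $O(B\log(2n)\log q)$ rounds.
\end{corollary}

Two features of Theorem~\ref{thm:main} are optimal up to logarithms, already for $q=2$. First, Chakrabarty, Chen and Khanna \cite{CCK21} show that polynomially many queries require $\tilde\Omega(1/\eps)$ rounds, on instances with $\eps$ about $n^{-1/3}$. Second, a small constant error requires $\Omega(n/\log n)$ queries. To see this, let $f$ be the Hamming distance to a random string. A deterministic algorithm with $Q$ queries has at most $(n+1)^Q$ possible outputs, and each is within distance $n/4$ of at most an $e^{-n/8}$ fraction of the strings.

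We do not claim that the factor $q^2/\eps^2$ is optimal. Nor does the theorem cover every transitive symmetric polymorphism.

\subsection{Related Work}

For the Boolean cube, Axelrod, Liu and Sidford \cite{ALS20}, improving on \cite{CLSW17}, achieve additive error $\eps$ with $\tilde O(n/\eps^2)$ sequential queries. They extend their method to products of chains through the convex extension of Bach \cite{Bach19}. Chakrabarty, Graur, Jiang and Sidford \cite{CGJS23} use $\tilde O(n^{1/3}/\eps^{2/3})$ rounds and $\tilde O(n^2/\eps^2)$ queries on the cube. It was asked in \cite{CCK21} whether the number of rounds must grow polynomially with $n$ at fixed accuracy. Theorem~\ref{thm:main} shows that it need not, on any finite lattice.

On non-distributive lattices, the focus has been polynomial solvability. Krokhin and Larose \cite{KL08} handle a class containing the pentagon. For diamonds, Kuivinen \cite{Kui11} gives a pseudo-polynomial algorithm and Fujishige et al.\ \cite{FKMTT22} give a polynomial one. A recent preprint \cite{Mod27} gives a polynomial algorithm for products of modular lattices. These algorithms are exact, whereas ours has additive error. We are not aware of an earlier nearly linear query bound, or a polylogarithmic round bound, even for the diamond with three atoms.

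Several of our tools have precedents. Random smoothing is used for parallel optimization in \cite{DBW12,CGJS23}. Predicting a step from the previous one is the idea of optimistic online learning \cite{RS13}. The way we pay for changing learning rates was inspired by Sherman's area-convex regularizer \cite{She17}, which applies to explicitly given matrices.

\subsection{Technical Overview}

The algorithm maintains a descending path $t\mapsto z(t)$ from the top of the product lattice to the bottom. The cost of the path is the integral of $f$ along it. For any point $y$, one can \emph{push} the path towards $y$. This lengthens it by $\delta$ and adds at most $\delta f(y)$ to its cost. If we can keep lengthening the path almost as cheaply as pushes towards a minimizer would, then a random point of the final path is nearly optimal.

A push acts on each coordinate separately, but the costs of the coordinates interact. We therefore shift the coordinates of the path by independent noise. Since pushes commute with shifts, the bound $\delta f(y)$ survives. The interactions are now dominated by a graph Laplacian of total degree $O(M)$, whatever the lattices are. Each coordinate receives a \emph{price} for each element of its lattice, and the prices of any $y$ sum to at most about $f(y)$. Coordinate $i$ thus faces an online learning problem on $L_i$, whose natural learning rate is the reciprocal of its degree.

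Three obstacles remain. First, the degrees change as the path moves, and changing a learning rate causes regret. We cancel this regret by narrowing the noise of a coordinate when its learner becomes more decided. The cost saved by narrowing is proportional to the very same degree. Second, the prices of a coordinate can change abruptly with its own path. We compute that dependence offline and predict only the other coordinates. Third, a naive estimate of a price can have very heavy tails. A sprinkling argument shows that importance sampling of the coordinate's own noise removes them.

\section{Background}\label{sec:background}

Throughout, $f$ and $M$ are as in Theorem~\ref{thm:main}, and $O(\cdot)$ hides absolute constants. We may assume $|L_i|\ge2$ for all $i$. We write $\bot,\top$ for least and greatest elements and $\simp_i$ for the simplex of distributions on $L_i$. For $d\in\R^n_{\ge0}$ put $\norm b_d^2=\sum_id_ib_i^2$. Running time counts real arithmetic, elementary functions and draws from explicit one-dimensional densities.

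The algorithm uses only differences of values, so we normalize $f(\bot)=0$. Submodularity gives diminishing returns: for $c\le c'$ in $L_i$,
\begin{equation}\label{eq:dr}
f(c',X)-f(c,X)\ \text{ is non-increasing in }X\in\textstyle\prod_{j\ne i}L_j .
\end{equation}

\paragraph{Staircases.}
A \emph{staircase} in $L_i$ is a non-increasing, right-continuous map $\zeta:\R\to L_i$ that equals $\top$ near $-\infty$ and $\bot$ near $+\infty$. It has fewer than $q$ jumps. Staircases are ordered pointwise. Define the shift $(S_h\zeta)(t)=\zeta(t-h)$, and let $\dist(\zeta,\zeta')$ be the least $h\ge0$ with $S_{-h}\zeta\le\zeta'\le S_h\zeta$. Equivalently,
\[
\dist(\zeta,\zeta')=\max_{c\ne\bot}|\tau_c(\zeta)-\tau_c(\zeta')|,\qquad\text{where }\tau_c(\zeta)=\sup\{t:\zeta(t)\ge c\}.
\]
A \emph{path} $z=(z_1,\dots,z_n)$ consists of one staircase per coordinate. Its cost is
\[
\hat f(z)=\int_\R\big(f(z(t))-f(\top)\mathbf 1[t<0]\big)\,dt .
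\]
For $x\in\R^n$ we write $S_xz=(S_{x_1}z_1,\dots,S_{x_n}z_n)$. Shifting every coordinate by $h$ adds $hf(\top)$ to the cost.

\paragraph{Pushes.}
Fix a step $\delta\in(0,1]$. The \emph{push} of $\zeta$ towards $a\in L_i$ is the staircase
\[
(T_a\zeta)(t)=\zeta(t)\vee\big(a\wedge\zeta(t-\delta)\big).
\]
This is Zassenhaus's construction for refining one chain by another. The map $T_a$ is monotone and commutes with shifts, so it does not increase distances. Also $\zeta=T_\bot\zeta\le T_a\zeta\le T_\top\zeta=S_\delta\zeta$. For a point $y$ put $T_yz=(T_{y_1}z_1,\dots,T_{y_n}z_n)$.

\begin{lemma}\label{lem:push}
For every path $z$ and point $y$, $\hat f(T_yz)\le\hat f(z)+\delta f(y)$. Moreover, the continuous piecewise affine function $\phi(x)=\hat f(S_xz)$ satisfies $\norm{\nabla\phi}_1\le2M$ wherever it is differentiable.
\end{lemma}

\begin{proof}
Let $u(t)=f(y\wedge z(t))$. The meet of $z(t)$ and $y\wedge z(t-\delta)$ is $y\wedge z(t)$, so submodularity gives
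\[
f\big((T_yz)(t)\big)-f(z(t))\le u(t-\delta)-u(t).
\]
The step function $u$ equals $f(y)$ near $-\infty$ and $0$ near $+\infty$. Hence the right side integrates to $\delta f(y)$.

Now let $I=\{i:\partial_i\phi(x)>0\}$, and let $y$ be $\top$ on $I$ and $\bot$ elsewhere. Applying the first part to $S_xz$ with $\delta\to0$ gives $\sum_{i\in I}\partial_i\phi\le f(y)\le M$. All the partial derivatives sum to $f(\top)$, so $\sum_{i\notin I}\partial_i\phi\ge f(\top)-f(y)\ge-M$.
\end{proof}

\paragraph{Noise.}
Let $\sigma(x)=1/(1+e^{-x})$, and let $\rho=\sigma'=\sigma(1-\sigma)$ be the logistic density. From $\rho'=\rho(1-2\sigma)$ and $\rho''=\rho(1-6\rho)$ we get
\begin{equation}\label{eq:rho}
|\rho'|\le\rho,\qquad|\rho''|\le\rho,\qquad\rho(x+h)\le e^{|h|}\rho(x).
\end{equation}
For $s\in[0,1/4]$ define the narrowed density $\rho_s=\rho-s\rho''$. It lies between $\frac34\rho$ and $\frac54\rho$. Its distribution function $\sigma-s\rho'$ has $s$-derivative at most $2\rho_s$ in absolute value. Consequently the quantile coupling of $\xi\sim\rho_s$ and $\xi'\sim\rho_{s'}$ satisfies
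\begin{equation}\label{eq:couple}
|\xi-\xi'|\le2|s-s'|.
\end{equation}

\section{Smoothing and Stability}\label{sec:smooth}

In this section we define degrees and prices, and state the theorem that controls how they vary.

\subsection{Degrees and Prices}

A \emph{state} is a pair $\omega=(z,s)$ with $z$ a path and $s\in[0,1/4]^n$. Its \emph{noisy path} is $Z=S_\xi z$, where the $\xi_i\sim\rho_{s_i}$ are independent. Its cost is $G(z,s)=\E\hat f(Z)$. By Lemma~\ref{lem:push} and the exponential tails of $\rho$,
\begin{equation}\label{eq:close}
|G(z,s)-\hat f(z)|\le2M\,\E\norm\xi_\infty=O(M\log(2n)).
\end{equation}

Fix a coordinate $i$, and let $F(\zeta)=\E\hat f(\zeta,Z_{-i})$, so that only the other coordinates are noisy. For staircases $\zeta\le\zeta'$ define
\begin{align}
A_{\zeta,\zeta'}(x)&=F(S_x\zeta')-F(S_x\zeta)=\int\E\big[f(\zeta'(t),Z_{-i}(t+x))-f(\zeta(t),Z_{-i}(t+x))\big]\,dt,\label{eq:A}\\
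\gamma_i(x)&=\frac{d}{dx}F(S_xz_i)=\sum_{\tau}\E\big[f(z_i(\tau^-),Z_{-i}(\tau+x))-f(z_i(\tau),Z_{-i}(\tau+x))\big].\label{eq:gamma}
\end{align}
The sum is over the jumps $\tau$ of $z_i$. Both functions are bounded and smooth. By \eqref{eq:dr}, \emph{both are non-decreasing in $x$, and neither increases when $Z_{-i}$ is raised}. Also $A_{\zeta,\zeta''}=A_{\zeta,\zeta'}+A_{\zeta',\zeta''}$ whenever $\zeta\le\zeta'\le\zeta''$.

\begin{definition}
In state $\omega$, the \emph{degree} of coordinate $i$ and the \emph{price} of $a\in L_i$ are
\[
d_i(\omega)=\int\rho\,\gamma_i',\qquad g_i(a;\omega)=\frac1\delta\int\rho_{s_i}\,A_{z_i,T_az_i}.
\]
\end{definition}

Thus pushing coordinate $i$ alone towards $a$ changes $G$ by $\delta g_i(a;\omega)$. To picture the degrees, let $f$ be the cut function of a weighted graph. Each staircase has a single jump $\tau_i$, and $\hat f=\sum w_{ij}|\tau_i-\tau_j|$. Then $d_i$ is the weighted degree of $i$, with each edge discounted exponentially in its length $|\tau_i-\tau_j|$.

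\begin{lemma}\label{lem:degree}
In every state, $d_i\ge0$, $\ \partial G/\partial s_i=-d_i$, and $\sum_id_i\le3M$.
\end{lemma}

\begin{proof}
The first claim holds because $\gamma_i'\ge0$. Integration by parts gives
\begin{equation}\label{eq:parts}
d_i=-\int\rho'\gamma_i=\int\rho''(x)F(S_xz_i)\,dx .
\end{equation}
Since $G=\int\rho_{s_i}(x)F(S_xz_i)\,dx$, the second claim follows. Finally $d_i\le\int\rho|\gamma_i|\le\frac43\E|\partial_i\phi(\xi)|$, and Lemma~\ref{lem:push} bounds the sum by $\frac83M$.
\end{proof}

\subsection{Stability}

For $b\in[0,1]^n$, call $(z',s')$ \emph{$b$-close} to $(z,s)$ if $\dist(z_j,z_j')+2|s_j-s_j'|\le b_j$ for all $j$. Close staircases may pass through different chains of the lattice. Even so, the effect on the other coordinates is bounded as it would be for a cut function.

\begin{theorem}[Stability]\label{thm:stable}
Let $\omega=(z,s)$ be a state, $d=d(\omega)$ and $b\in[0,1]^n$. There are numbers $e_i\ge0$, depending only on $\omega$ and $b$, such that:
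\begin{enumerate}
\item[(a)] Every state $\omega'=(z',s')$ that is $b$-close to $\omega$ has $|d_i(\omega')-d_i|\le e_i$. If moreover $z_i'=z_i$, then $|g_i(a;\omega')-g_i(a;\omega)|\le e_i$ for all $a$.
\item[(b)] $e_i=O(\norm b_\infty d_i)$.
\item[(c)] $\sum_i\lambda_ie_i=O(\norm\lambda_d\norm b_d)$ for all $\lambda\in\R_{\ge0}^n$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:stableproof}. A first consequence is that the prices pay for any push, yet almost lie below $f$.

\begin{corollary}\label{cor:price}
For every state $\omega=(z,s)$ and point $y$,
\[
\frac{G(T_yz,s)-G(z,s)}{\delta}\le\sum_ig_i(y_i;\omega)\le f(y)+O(\delta M).
\]
\end{corollary}

\begin{proof}
Push the coordinates one at a time. The left side equals $\sum_ig_i(y_i;\omega^i)$, where $\omega^i$ has the first $i-1$ coordinates pushed. Raising other coordinates does not raise a price, so Theorem~\ref{thm:stable}(a,b) gives
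\[
0\le g_i(y_i;\omega)-g_i(y_i;\omega^i)\le O(\delta d_i).
\]
Since pushes commute with shifts, Lemma~\ref{lem:push} bounds the left side by $f(y)$. Now sum over $i$ and use Lemma~\ref{lem:degree}.
\end{proof}

\section{Parallel Minimization with a Value Oracle}\label{sec:alg}

We now describe the algorithm and prove Theorem~\ref{thm:main}. It suffices to obtain error $O(\eps M)$. The parameters are
\begin{gather*}
\alpha=\frac1{2\log_2q},\qquad\beta=c_0\alpha,\qquad\theta=\alpha\eps,\qquad m=\lceil q/\theta\rceil,\qquad\delta=\beta/m,\\
R=\Big\lceil\frac{\log(2n)}{\beta\eps}\Big\rceil,\qquad\Lambda=\lceil C_0\log(nq/\theta)\rceil .
\end{gather*}
Here $c_0\le1/4$ is a small absolute constant and $C_0$ is a large one.

\subsection{Plans}

On $\simp_i$ we use the regularizer $\psi(v)=\sum_av_a^{1+2\alpha}/(1+2\alpha)$. Its values and its partial derivatives lie in $[0,1]$. By Cauchy--Schwarz, its second derivative in a direction $x$ is at least $2\alpha\norm x_1^2/\sum_av_a^{1-2\alpha}$, and the denominator is at most $q^{2\alpha}=2$. Hence, for all $u,v\in\simp_i$,
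\begin{equation}\label{eq:psi}
|\psi(v)-\psi(u)|\le\norm{v-u}_1,\qquad
\ip{\nabla\psi(v),v-u}\ge\psi(v)-\psi(u)+\frac\alpha2\norm{v-u}_1^2 .
\end{equation}

A \emph{run} from a staircase $\zeta^0$ with \emph{control} $v\in\simp_i$ draws $a_1,\dots,a_m$ independently from $v$ and sets $\zeta^k=T_{a_k}\zeta^{k-1}$. Note that $\zeta^0\le\zeta^k\le S_\beta\zeta^0$.

\begin{lemma}\label{lem:runs}
Two independent runs from the same staircase, with controls $v$ and $\check v$, satisfy
$\E\dist(\zeta^k,\check\zeta^k)^2\le\beta^2(\norm{v-\check v}_1^2+2\theta)$ for all $k\le m$.
\end{lemma}

\begin{proof}
Changing one letter $a_j$ moves $\zeta^j$ by at most $\delta$, and later pushes do not increase the distance. So it changes each $\tau_c(\zeta^k)$ by at most $\delta$. Put $Y_c=\tau_c(\zeta^k)-\tau_c(\check\zeta^k)$. Coupling the letters shows $|\E Y_c|\le\frac\beta2\norm{v-\check v}_1$. The Efron--Stein inequality gives $\operatorname{Var}Y_c\le m\delta^2\le\beta^2\theta/q$. Finally, $\E\max_cY_c^2\le2\max_c(\E Y_c)^2+2\sum_c\operatorname{Var}Y_c$.
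\end{proof}

\begin{definition}
A \emph{plan} $\mu$ consists of a finitely supported distribution $\mu_i$ on $\simp_i$ for each $i$. To \emph{run} it from a path $z$, each coordinate independently draws a control $v_i\sim\mu_i$ and makes a run with it. This gives paths $z^0=z,z^1,\dots,z^m$. The \emph{narrowing} of the plan is the vector $s$ with $s_i=\beta\,\E_{v\sim\mu_i}\psi(v)$.
\end{definition}

Given $z$ and $\mu$, let $k$ be uniform in $\{0,\dots,m-1\}$ and define
\[
\ell_i(v)=\E\,g_i(\,\cdot\,;z^k,s)\in\R^{L_i},
\]
where coordinate $i$ uses the control $v\in\simp_i$ and the other coordinates follow $\mu$. Put
\[
\bar\ell_i=\E_{v\sim\mu_i}\ell_i(v),\qquad\bar d_i=\E\,d_i(z^m,s),
\]
where in $\bar d_i$ all coordinates follow $\mu$. Given $v_i$, the next letter of coordinate $i$ has law $v_i$ and is independent of $z^k$. Averaging Corollary~\ref{cor:price} over a run therefore gives
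\begin{equation}\label{eq:run}
\frac{\E\,G(z^m,s)-G(z,s)}\beta\le\sum_i\E_{v\sim\mu_i}\ip{\ell_i(v),v},\qquad
\sum_i\bar\ell_i(y_i)\le f(y)+O(\theta M)\quad\text{for all }y.
\end{equation}

All queries are made through the following theorem, which is proved in Section~\ref{sec:estimate}.

\begin{theorem}[Estimation]\label{thm:estimate}
Fix a path $z$ and a plan $\mu$, and let $d=d(z,0)$. One round of $O(nq^2\Lambda^3/\theta)$ queries yields maps $\hat\ell_i:\simp_i\to\R^{L_i}$, vectors $\tilde\ell_i\in\R^{L_i}$ and numbers $\hat d_i\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] There are random variables $V_i\ge0$ with $\E\sum_iV_i=O(\theta M)$ such that
\[
\max\Big\{\sup_v\norm{\hat\ell_i(v)-\ell_i(v)}_\infty,\ \norm{\tilde\ell_i-\bar\ell_i}_\infty,\ |\hat d_i-\bar d_i|\Big\}\le\sqrt{d_iV_i}+V_i .
\]
\item[(b)] $\sum_i\norm{\E\tilde\ell_i-\bar\ell_i}_\infty=O(\theta M)$.
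\item[(c)] In polynomial time and with no further queries, one can compute $\tilde\ell_i$ and $\hat d_i$, and sample an unbiased estimate of $\hat\ell_i(v)$ for any $v$. All their entries are $O(q\Lambda M')$ in absolute value, where $M'\le M$ is the largest difference between two queried values.
\end{enumerate}
\end{theorem}

We would like each coordinate to use a control that is a best response to the prices it produces. That is a fixed-point problem. Allowing a distribution over controls makes it easy, by the usual reduction to online learning \cite{Zin03}. Such relaxed solutions are studied in \cite{ZAT25}.

\begin{lemma}\label{lem:solve}
Let $U:\simp_i\to\R^{L_i}$. Suppose we can sample unbiased estimates of $U(v)$ with entries in $[-K,K]$, for a known $K$. With $J$ samples we can compute a finitely supported $\mu_i$ whose \emph{slack}
\[
\max_{u\in\simp_i}\E_{v\sim\mu_i}\ip{U(v),v-u}
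\]
has expectation at most $O(K\sqrt{q/J})$.
\end{lemma}

\begin{proof}
Assume $K>0$ and put $\eta=1/(K\sqrt{qJ})$. Starting from any $v^1$, sample an estimate $U^j$ of $U(v^j)$, and let $v^{j+1}$ be the Euclidean projection of $v^j-\eta U^j$ onto $\simp_i$. For every $u$,
\[
2\eta\ip{U^j,v^j-u}\le\norm{v^j-u}_2^2-\norm{v^{j+1}-u}_2^2+\eta^2qK^2 ,
\]
so $\sum_j\ip{U^j,v^j-u}\le O(K\sqrt{qJ})$. The vectors $U(v^j)-U^j$ are martingale differences. Their inner products with the $v^j$ have mean zero, and their sum has expected length $O(K\sqrt{qJ})$. Take $\mu_i$ uniform on $v^1,\dots,v^J$.
\end{proof}

\subsection{The Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
Let $z^{(0)}$ jump from $\top$ to $\bot$ at $t=0$. Let $\mu^{(0)}$ be any plan and $\pi_i^{(0)}=0\in\R^{L_i}$.

\smallskip
For $r=1,\dots,R$:
\begin{enumerate}\itemsep0pt
\item \textbf{Predict.} Apply Theorem~\ref{thm:estimate} to $(z^{(r-1)},\mu^{(r-1)})$. Keep $\hat\ell$ and $\hat d$.
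\item \textbf{Plan.} For each $i$, use Lemma~\ref{lem:solve} to find $\mu_i^{(r)}$ with expected slack at most $\theta M/n$ for the map
$U(v)=\pi_i^{(r-1)}+\hat\ell_i(v)+\hat d_i\nabla\psi(v)$.
\item \textbf{Measure.} Apply Theorem~\ref{thm:estimate} to $(z^{(r-1)},\mu^{(r)})$. Set $\pi^{(r)}=\pi^{(r-1)}+\tilde\ell$.
\item \textbf{Move.} Run $\mu^{(r)}$ from $z^{(r-1)}$, and let $z^{(r)}$ be the last path of the run.
\end{enumerate}
Output $z^{(R)}(t)$ for $t$ uniform in $[0,\beta R)$.
\end{minipage}}
\end{center}

Every step uses fresh randomness. In Step 2 we can take $K=O(Rq\Lambda M')$, where $M'$ is the range of all values seen so far. So polynomially many samples suffice, and the algorithm need not know $M$. Only Steps 1 and 3 make queries.

\subsection{Analysis}

Fix a minimizer $y$ of $f$. For the analysis only, let $\mu^{(R+1)}$ be the plan whose $i$th control is always the point mass at $y_i$. Let $s^{(r)}$ be the narrowing of $\mu^{(r)}$, and let $\bar v_i^{(r)}$ be the mean of $\mu_i^{(r)}$. Our potential is
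\[
\Psi_r=\frac1\beta\,G(z^{(r-1)},s^{(r)})-\ip{\pi^{(r-1)},\bar v^{(r)}}\qquad(1\le r\le R+1),
\]
where the inner product also sums over coordinates. Let $d^{(r)}=d(z^{(r-1)},0)$ for $r\ge1$, and $d^{(0)}=d^{(1)}$. We measure the change of plan by
\[
\Delta_i^{(r)}=\Big(\E_{v\sim\mu_i^{(r)}}\E_{u\sim\mu_i^{(r+1)}}\norm{v-u}_1^2\Big)^{1/2}\le2,\qquad
D_r=\E\,\norm{\Delta^{(r)}}_{d^{(r)}}^2 .
\]

\begin{lemma}\label{lem:phase}
There is an absolute constant $C$ such that, for all sufficiently small $c_0$ and all $1\le r\le R$,
\[
\E[\Psi_{r+1}-\Psi_r]\le-\frac\alpha{16}D_r+C\beta(D_r+D_{r-1})+O(\eps M).
\]
\end{lemma}

\begin{proof}
Write $z=z^{(r-1)}$, $z^+=z^{(r)}$, $\pi=\pi^{(r-1)}$, $d=d^{(r)}$, $\Delta=\Delta^{(r)}$ and $\Delta^-=\Delta^{(r-1)}$. Write $\mu^-,\mu,\mu^+$ for the plans numbered $r-1,r,r+1$, and mark their narrowings and means in the same way. Let $\ell^-,\bar d^-$ be the quantities estimated in Step 1, and let $\ell,\bar\ell$ be those of Step 3. Let $V_i$ be the sum of the variables $V_i$ from these two steps. Put $\chi=(s-s^+)/\beta$. By \eqref{eq:psi}, $|\chi_i|\le\Delta_i$.

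The symbol $\E'$ denotes an average over auxiliary independent draws, with the entire execution held fixed. These draws include $v_i\sim\mu_i$ and $u_i\sim\mu_i^+$.

Every state used below, and also $(z^+,0)$, is $3\beta\mathbf 1$-close to $(z,0)$. By Theorem~\ref{thm:stable}(a,b), for small $c_0$ all their degrees are within a factor $2$ of $d$. The same fact for the previous phase gives $\E\norm{\Delta^-}_d^2\le2D_{r-1}$.

We start from the identity
\[
\Psi_{r+1}-\Psi_r=\frac{G(z^+,s)-G(z,s)}\beta+\frac{G(z^+,s^+)-G(z^+,s)}\beta+\ip{\pi,\bar v-\bar v^+}-\ip{\tilde\ell,\bar v^+}.
\]
By \eqref{eq:run}, the expectation of the first term is at most that of
\[
\sum_i\E'\ip{\ell_i(v_i),v_i}=\sum_i\E'\ip{\ell_i(v_i),v_i-u_i}+\ip{\bar\ell,\bar v^+}.
\]
For the second term, integrate $\partial G/\partial s_i=-d_i$ along the segment from $s$ to $s^+$. Theorem~\ref{thm:stable}(a,c), with $b=2\beta\Delta$, bounds the result by
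\[
\ip{d(z^+,s),\chi}+O(\beta)\norm\Delta_d^2 .
\]
For the third term, average the guarantee of Step 2 over $u_i\sim\mu_i^+$ and use \eqref{eq:psi}. This is allowed because the slack is a maximum over all $u$. Apart from the total slack, the third term is at most
\[
-\sum_i\E'\ip{\hat\ell_i(v_i),v_i-u_i}-\ip{\hat d,\chi}-\frac\alpha2\norm\Delta_{\hat d}^2 .
\]
The two terms in $\chi$ nearly cancel, which is the purpose of narrowing the noise. Finally, $\bar v$ is fixed before Step 3, so $|\E\ip{\bar\ell-\tilde\ell,\bar v}|=O(\theta M)$ by Theorem~\ref{thm:estimate}(b). Altogether,
\begin{equation}\label{eq:split}
\E[\Psi_{r+1}-\Psi_r]\le\E\Big[-\frac\alpha2\norm\Delta_{\hat d}^2+\mathrm{Samp}+\mathrm{Pred}\Big]+O(\beta D_r+\theta M),
\end{equation}
where
\begin{align*}
\mathrm{Samp}&=\sum_i\E'\ip{\ell_i^-(v_i)-\hat\ell_i(v_i),v_i-u_i}+\ip{\bar d^--\hat d,\chi}+\ip{\bar\ell-\tilde\ell,\bar v^+-\bar v},\\
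\mathrm{Pred}&=\sum_i\E'\ip{\ell_i(v_i)-\ell_i^-(v_i),v_i-u_i}+\ip{d(z^+,s)-\bar d^-,\chi}.
\end{align*}

\emph{Sampling error.} Theorem~\ref{thm:estimate}(a) gives $\hat d_i\ge d_i/2-\sqrt{d_iV_i}-V_i\ge d_i/4-2V_i$. It also gives
\[
\mathrm{Samp}\le3\sum_i\big(\sqrt{d_iV_i}+V_i\big)\Delta_i\le\frac\alpha{16}\norm\Delta_d^2+O(1/\alpha)\sum_iV_i .
\]
Since $\theta/\alpha=\eps$, we obtain
\[
\E\Big[-\frac\alpha2\norm\Delta_{\hat d}^2+\mathrm{Samp}\Big]\le-\frac\alpha{16}D_r+O(\eps M).
\]\emph{Prediction error.} Draw an auxiliary run $(z^k)$ from $z$ with the controls $v_i$, an independent run $(\check z^k)$ of $\mu^-$ from $z$, and a uniform $k<m$. Put $b_j=\dist(z_j^k,\check z_j^k)+2|s_j-s_j^-|\le3\beta$. By Lemma~\ref{lem:runs}, \eqref{eq:psi} and Lemma~\ref{lem:degree},
\begin{equation}\label{eq:b}
\E'\norm b_d^2=O\big(\beta^2(\norm{\Delta^-}_d^2+\theta M)\big).
\end{equation}
Given $v_i$, the vectors $\ell_i(v_i)$ and $\ell_i^-(v_i)$ are the mean price vectors in the states $(z^k,s)$ and $((z_i^k,\check z_{-i}^k),s^-)$. These states are $b$-close and have the same $i$th staircase. Apply Theorem~\ref{thm:stable}(a,c) at $(z^k,s)$ with $\lambda_i=\norm{v_i-u_i}_1$, and use $2\norm\lambda_d\norm b_d\le\beta\norm\lambda_d^2+\norm b_d^2/\beta$. The first part of $\mathrm{Pred}$ is then at most
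\[
O\big(\beta\norm\Delta_d^2+\beta^{-1}\E'\norm b_d^2\big).
\]
For the second part, note that $\bar d^-=\E'd(\check z^m,s^-)$. Apply the theorem at $(z^+,s)$ with $\lambda=\Delta$. We get the same bound, now with $b_j=\dist(z_j^+,\check z_j^m)+2|s_j-s_j^-|$. Conditional on the execution before Step 4, $z^+$ is the end of a fresh run of $\mu$. So \eqref{eq:b} holds for this $b$ as well, after averaging over Step 4. Therefore
\[
\E\,\mathrm{Pred}\le O\big(\beta(D_r+D_{r-1})+\theta M\big).
\]
Substituting both estimates into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0\le1/(32C)$ and sum Lemma~\ref{lem:phase} over $r$. Each $D_r$ with $r\ge1$ has a non-positive total coefficient, and $D_0\le12M$. Hence
\[
\E\Psi_{R+1}\le\E\Psi_1+O(M+R\eps M).
\]
Since $\hat f(z^{(0)})=0$, \eqref{eq:close} gives $\Psi_1\le O(M\log(2n)/\beta)$. All jumps of $z^{(R)}$ lie in $[0,\beta R]$, so the output $x$ satisfies $\E\hat f(z^{(R)})=\beta R\,\E f(x)$. By \eqref{eq:run} and Theorem~\ref{thm:estimate}(b), $\E\sum_i\pi_i^{(R)}(y_i)\le Rf(y)+O(R\theta M)$. Using \eqref{eq:close} again,
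\[
\E\Psi_{R+1}\ge R\big(\E f(x)-f(y)\big)-O\big(M\log(2n)/\beta+R\theta M\big).
\]
Combining these bounds and dividing by $R$ yields
\[
\E f(x)-f(y)=O\Big(\frac{M\log(2n)}{\beta R}+\eps M\Big)=O(\eps M).
\]
There are $2R=O(\eps^{-1}\log(2n)\log q)$ rounds, each with $O(nq^2\eps^{-1}\Lambda^3\log q)$ queries. The remaining work is polynomial by Theorem~\ref{thm:estimate}(c) and Lemma~\ref{lem:solve}.
\end{proof}

\section{Stability of Degrees and Prices}\label{sec:stableproof}

In this section we prove Theorem~\ref{thm:stable}. The idea is to trap an arbitrary perturbation between two shifts, and then to use calculus in the shift variables.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
A superscript $\pm$ on $A$ or $\gamma_i$ means that each $Z_j$ with $j\ne i$ is replaced by $S_{\pm b_j}Z_j$. Define
\[
\Gamma_i=\int\rho\,(\gamma_i^--\gamma_i^+)\ge0,\qquad e_i=C_1(\Gamma_i+b_id_i),
\]
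where $C_1$ is a large absolute constant.

\emph{Part (b).} Let $h=\norm b_\infty$. By \eqref{eq:gamma} and monotonicity, $\gamma_i(x-h)\le\gamma_i^+(x)\le\gamma_i^-(x)\le\gamma_i(x+h)$. So \eqref{eq:rho} gives
\[
\Gamma_i\le\int_{-h}^h\int\rho(x)\gamma_i'(x+\eta)\,dx\,d\eta\le2he^hd_i .
\]

\emph{Part (a).} First change all coordinates other than $i$ from $\omega$ to $\omega'$. By \eqref{eq:couple}, the noisy paths can be coupled so that $S_{-b_j}Z_j\le Z_j'\le S_{b_j}Z_j$. The old and the new $\gamma_i$ then both lie between $\gamma_i^+$ and $\gamma_i^-$. By \eqref{eq:parts}, the degree changes by at most $\Gamma_i$. In particular it remains $O(d_i)$. Likewise $A_{z_i,T_az_i}(x)$ changes by at most
\[
(A^-_{z_i,T_az_i}-A^+_{z_i,T_az_i})(x)\le(A^-_{z_i,S_\delta z_i}-A^+_{z_i,S_\delta z_i})(x)=\int_0^\delta(\gamma_i^--\gamma_i^+)(x+\eta)\,d\eta .
\]
The inequality uses additivity, and monotonicity for the pair $T_az_i\le S_\delta z_i$. So each price changes by at most $\frac54e^\delta\Gamma_i$.

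Next change coordinate $i$, keeping the others at their new values. Suppose $S_{-h}z_i\le\zeta\le\zeta'\le S_hz_i$ with $h\le1$. Integration by parts, additivity and $A'\ge0$ give
\begin{equation}\label{eq:own}
\Big|\int\rho''A_{\zeta,\zeta'}\Big|\le\int\rho\,A'_{\zeta,\zeta'}\le\int\rho\,A'_{S_{-h}z_i,S_hz_i}=O(hd_i).
\end{equation}
The degree does not depend on $s_i$. By \eqref{eq:parts}, replacing the staircase $\zeta$ by $\zeta'$ changes it by $\int\rho''A_{\zeta,\zeta'}$. Comparing both $z_i$ and $z_i'$ with $S_{-b_i}z_i$ shows that the degree changes by $O(b_id_i)$. If $z_i'=z_i$, the price of $a$ changes by $\frac{s_i-s_i'}\delta\int\rho''A_{z_i,T_az_i}$. This is $O(b_id_i)$ by \eqref{eq:own} with $h=\delta$.

\emph{Part (c).} Consider the smooth function $\Phi(x)=G(S_xz,s)$ on $\R^n$. We have $\partial_i\Phi(x)=\int\rho_{s_i}\gamma_i$, with $\gamma_i$ computed in the state $(S_xz,s)$. Hence $w_{ij}=-\partial_i\partial_j\Phi$ is symmetric and non-negative for $i\ne j$. Since $\Phi(x+h\mathbf 1)=\Phi(x)+hf(\top)$, the rows of the Hessian sum to zero. Parts (a) and (b) now give
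\begin{equation}\label{eq:rows}
\sum_{j\ne i}w_{ij}(x)=\partial_i^2\Phi(x)\le\tfrac54d_i(S_xz,s)=O(d_i)\qquad\text{for }\norm x_\infty\le1 .
\end{equation}
Let $b^i$ be $b$ with its $i$th entry set to zero. Then
\begin{align*}
\tfrac34\Gamma_i\le\partial_i\Phi(-b^i)-\partial_i\Phi(b^i)&\le\partial_i\Phi(-b)-\partial_i\Phi(b)+O(b_id_i)\\
&\le\int_{-1}^1\sum_{j\ne i}w_{ij}(\eta b)\,b_j\,d\eta+O(b_id_i).
\end{align*}
Multiply by $\lambda_i$ and sum. For each $\eta$, Cauchy--Schwarz and \eqref{eq:rows} give
\[
\sum_{i\ne j}w_{ij}\lambda_ib_j\le\Big(\sum_{i\ne j}w_{ij}\lambda_i^2\Big)^{1/2}\Big(\sum_{i\ne j}w_{ij}b_j^2\Big)^{1/2}=O(\norm\lambda_d\norm b_d).
\]
Also $\sum_i\lambda_ib_id_i\le\norm\lambda_d\norm b_d$, which completes the proof.
\end{proof}

\section{Estimating Degrees and Prices}\label{sec:estimate}

In this section we prove Theorem~\ref{thm:estimate}. To see the difficulty, take $f(S)=\min(|S|,1)$ on the cube, at the initial path. A coordinate has a nonzero marginal value only when its noise is the largest, which has probability about $1/n$. Plain sampling would need about $n$ samples per coordinate. We will instead draw the coordinate's own noise uniformly from $[-\Lambda,\Lambda]$ and reweight. The main work is to show that the noise of the \emph{other} coordinates hides no further rare events of importance.

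\subsection{Fluctuations of Marginal Values}

Fix $z$, let $d=d(z,0)$, and let $Z^\circ$ be the noisy path of $(z,0)$. Let $I\subseteq[n]$ contain each coordinate independently with probability $1/\Lambda$. Define $Z^\bot$ and $Z^\top$ to agree with $Z^\circ$ on $I$, and to be constantly $\bot$, respectively $\top$, elsewhere.

Fix $i$. For a \emph{pair} $P=(c,c')$ with $c\le c'$ in $L_i$, write $f_P(X)=f(c',X_{-i})-f(c,X_{-i})$. Put
\[
H_P(t)=\E f_P(Z^\circ(t)),\qquad H_P^\bot(t)=\E f_P(Z^\bot(t)),\qquad H_P^\top(t)=\E f_P(Z^\top(t)).
\]
By \eqref{eq:dr}, $H_P$ is non-decreasing and $H_P^\top\le H_P\le H_P^\bot$. Define two weights,
\[
N_P(t)=\int\rho(x)H_P'(t+x)\,dx,\qquad W_P(t)=N_P(t)+\int\rho(x)(H_P^\bot-H_P^\top)(t+x)\,dx .
\]
Both are non-negative and additive along chains of $L_i$. Both change by a factor of at most $e^{|h|}$ when $t$ moves by $h$. For each jump $\tau$ of $z_i$ let $P_\tau=(z_i(\tau),z_i(\tau^-))$. Then $d_i=\sum_\tau N_{P_\tau}(\tau)$, and we set $w_i=\sum_\tau W_{P_\tau}(\tau)$.

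\begin{lemma}\label{lem:weights}
$\sum_iw_i\le(2\Lambda+3)M$.
\end{lemma}

\begin{proof}
As $t$ decreases from $+\infty$ to $-\infty$, the point $Z^\bot(t)$ almost surely rises in one coordinate at a time. The increments of $f$ telescope to at most $M$. The jump $\tau$ of coordinate $i$ contributes $\Lambda^{-1}\int\rho(x)H_{P_\tau}^\bot(\tau+x)\,dx$ in expectation. So the integrals involving $H^\bot$ sum, over all $i$ and $\tau$, to at most $\Lambda M$. Similarly those involving $H^\top$ sum to at least $-\Lambda M$. Add $\sum_id_i\le3M$.
\end{proof}

The weight $N$ controls the typical deviation of a marginal value, and $W$ controls its tail. The tail bound uses sprinkling, as in the proof by Bollob\'as and Thomason that monotone properties have thresholds \cite{BT87}.

\begin{lemma}\label{lem:fluct}
Let $Z$ be a random path that can be coupled with $Z^\circ$ so that $Z^\circ(u+1)\le Z(u)\le Z^\circ(u-1)$ for all $u$. Fix $P$ and $t$, and put $\Xi(x)=f_P(Z(t+x))-H_P(t)$. Then:
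\begin{enumerate}
\item[(a)] $\E|\Xi(0)|+\int\rho(x)\,\E|\Xi(x)|\,dx=O(N_P(t))$.
\item[(b)] For every $x$, $\Pr\big[\rho(x)|\Xi(x)|>8e\,W_P(t)\big]\le2^{1-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi^\circ$ be the same process for $Z^\circ$. Under the coupling, $\Xi^\circ(x-1)\le\Xi(x)\le\Xi^\circ(x+1)$.

(a) For a bounded monotone function $\varphi$ and independent logistic variables $\xi,\xi'$,
\[
\E|\varphi(\xi)-\varphi(\xi')|=2\int\sigma(1-\sigma)\,|d\varphi|=2\Big|\frac d{dh}\E\varphi(\xi+h)\Big|_{h=0}.
\]
The value $f_P(Z^\circ(u))$ is non-increasing in each noise variable. Lowering all of them by $h$ has the same effect as raising $u$ by $h$. Resampling them one at a time therefore gives
\[
\E\big|f_P(Z^\circ(u))-H_P(u)\big|\le2H_P'(u).
\]
Also, by Fubini's theorem and $\sigma(-|x|)\le2\rho(x)$,
\[
\int\rho(x)\,|H_P(t+x)-H_P(t)|\,dx=\int\sigma(-|x|)H_P'(t+x)\,dx\le2N_P(t).
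\]
Thus $\int\rho\,\E|\Xi^\circ|\le4N_P(t)$. The coupling and \eqref{eq:rho} give $\int\rho\,\E|\Xi|\le8eN_P(t)$. Since $\Xi$ is non-decreasing, $|\Xi(0)|\le2\int\rho|\Xi|$.

(b) Let $\nu(x)=\E\max\{0,f_P(Z^\bot(t+x))-H_P(t)\}$. Because $f_P(Z^\bot(u))\ge f_P(Z^\circ(u))$,
\[
\nu(x)\le\E|\Xi^\circ(x)|+(H_P^\bot-H_P)(t+x),
\]
and so $\int\rho\nu\le4W_P(t)$. The function $\nu$ is non-decreasing and $\rho(x)\le\int_x^\infty\rho$. Hence $\rho(x)\nu(x)\le4W_P(t)$ for every $x$. By Markov's inequality, $Z^\bot(t+x)$ lies in the down-closed set
\[
\mathcal D=\big\{X:\rho(x)(f_P(X)-H_P(t))>8W_P(t)\big\}
\]
with probability at most $1/2$. The join of $\Lambda$ independent copies of $Z^\bot(t+x)$ lies in $\mathcal D$ only if every copy does, which has probability at most $2^{-\Lambda}$.

This join is stochastically below $Z^\circ(t+x)$. Indeed, the coordinates are independent, and coordinate $j$ takes values in the chain traced by $z_j$. If $Z_j^\circ(t+x)$ is at least a given element $c\ne\bot$ of that chain with probability $p$, then the join is so with probability $1-(1-p/\Lambda)^\Lambda\le p$. It follows that $\Pr[\rho(x)\Xi^\circ(x)>8W_P(t)]\le2^{-\Lambda}$.

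The lower tail is symmetric, using $Z^\top$, meets, and $\rho(x)\le\int_{-\infty}^x\rho$. Passing from $\Xi^\circ$ to $\Xi$ costs a factor $e$ by \eqref{eq:rho}.
\end{proof}

\subsection{The Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Fix $i$, a kernel $\kappa\in\{\rho_{s_i},-\rho'\}$, and a distribution for an index $k\in\{0,\dots,m\}$. Note that $|\kappa|\le\frac54\rho$. We will estimate
\[
Q(v,a)=\E\,\frac1\delta\int\kappa\,A_{\zeta,T_a\zeta}
\]
for all $v\in\simp_i$ and $a\in L_i$ at once. Here $\zeta=z_i^k$ comes from a run with control $v$, the other coordinates follow $\mu$, and $A$ is computed in the state $(z^k,s)$. Let $Z^k$ be the noisy path of that state. Since $3\beta\le1$, it satisfies the hypothesis of Lemma~\ref{lem:fluct}. Only its coordinates other than $i$ are used, and given $k$ these are independent of $\zeta$.

Write $P(t)=(\zeta(t),(T_a\zeta)(t))$ and $j=\lfloor t\rfloor$. A change of variable in \eqref{eq:A} gives
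\begin{equation}\label{eq:Q}
Q(v,a)=\E\,\frac1\delta\iint\kappa(x+j-t)\,f_{P(t)}\big(Z^k(j+x)\big)\,dx\,dt .
\end{equation}

\emph{Windows.} The two elements of $P(t)$ differ only on a set of measure at most $q\delta$. Since $\beta+\delta\le1$, both lie in the lattice interval $[z_i(j+1),z_i(j-1)]$. Call the integer $j$ \emph{active} if this interval has more than one element. There are at most $2q$ active integers. Among those of one parity the intervals are stacked end to end, so each element of $L_i$ lies in at most two of them. The active intervals thus have total size at most $4q$. We claim that for every possible $\zeta$ and $a$,
\begin{equation}\label{eq:windows}
\frac1\delta\int N_{P(t)}(j)\,dt\le2e\,d_i,\qquad\frac1\delta\int W_{P(t)}(j)\,dt\le2e\,w_i .
\end{equation}
For fixed $j$, the function $\varphi(c)=W_{(\bot,c)}(j)$ is monotone on $L_i$. Hence
\begin{align*}
\frac1\delta\int_j^{j+1}W_{P(t)}(j)\,dt&\le\frac1\delta\int_j^{j+1}\big(\varphi(\zeta(t-\delta))-\varphi(\zeta(t))\big)\,dt\\
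&\le\varphi(z_i(j-1))-\varphi(z_i(j+1))\le e\sum_{j-1<\tau\le j+1}W_{P_\tau}(\tau).
\end{align*}
Each jump is counted for two values of $j$. This proves the claim for $W$, and the proof for $N$ is the same.

\emph{One sample.} Draw $k$ and then $Z^k$. Independently draw $Z^\circ$, and draw $x$ uniformly from $[-\Lambda,\Lambda]$. For each active $j$ and each $c$ in its interval, query $f(c,Z_{-i}^\circ(j))$ and $f(c,Z_{-i}^k(j+x))$. These are at most $8q$ queries, and they do not depend on $v$ or $a$. Their answers determine
\begin{align*}
Y(v,a)={}&\Big(\int\kappa\Big)\,\E_{k',\zeta}\frac1\delta\int f_{P(t)}(Z^\circ(j))\,dt\\
&+2\Lambda\,\E_\zeta\frac1\delta\int\kappa(x+j-t)\Big(f_{P(t)}\big(Z^k(j+x)\big)-f_{P(t)}(Z^\circ(j))\Big)\,dt .
\end{align*}
In the first line $k'$ is a fresh copy of the index and $\zeta=z_i^{k'}$. In the second line $\zeta=z_i^k$ for the sampled $k$. Both runs use the control $v$.

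We have $|Y|=O(q\Lambda M)$. When we take the expectation, extending the range of $x$ to $\R$ changes it by $O(qMe^{-\Lambda})$. After this extension the two terms in $Z^\circ$ cancel, leaving \eqref{eq:Q}. Thus
\begin{equation}\label{eq:bias}
|\E Y(v,a)-Q(v,a)|=O(qMe^{-\Lambda}).
\end{equation}

Let $Y_0(v,a)$ be the first line of $Y$ with $f_{P(t)}(Z^\circ(j))$ replaced by $H_{P(t)}(j)$. It is not random. Add and subtract $H_{P(t)}(j)$ in the second line, and use $|\kappa(x+j-t)|=O(\rho(x))$. Lemma~\ref{lem:fluct}(a) and \eqref{eq:windows} give
\[
\E|Y-Y_0|=O(d_i).
\]
Call the sample \emph{good} if, for every pair $P$ and every active $j$, the event in Lemma~\ref{lem:fluct}(b) with $t=j$ occurs neither for $(Z^k,x)$ nor for $(Z^\circ,0)$. A sample is bad with probability $O(q^32^{-\Lambda})$. On a good sample, \eqref{eq:windows} gives
\[
|Y-Y_0|=O(\Lambda w_i)\qquad\text{for all }v,a .
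\]

\emph{Averaging.} Let $\hat Q$ be the mean of $B=\lceil q\Lambda^3/\theta\rceil$ independent samples of $Y$. The variable $(Y-Y_0)\mathbf 1[\text{good}]$ is bounded by $O(\Lambda w_i)$ and has second moment $O(\Lambda w_id_i)$. Its mean differs from $Q-Y_0$ by $O(q^4\Lambda M2^{-\Lambda})$.

Take a $2^{-\Lambda}$-net of $\simp_i$ in the $\ell_1$ norm, of size $2^{O(q\Lambda)}$. Apply Bernstein's inequality to the truncated variables, with a union bound over the net and over $a$. Runs with controls $v,v'$ have laws within total variation distance $m\norm{v-v'}_1$. So $\hat Q$ and $Q$ are $O(mq\Lambda M)$-Lipschitz in $v$, and the estimate extends from the net to all of $\simp_i$. Except with probability $O(Bq^32^{-\Lambda})$, all samples are good and
\[
\sup_{v,a}|\hat Q-Q|=O\Big(\sqrt{d_i\cdot\frac{q\Lambda^2w_i}B}+\frac{q\Lambda^2w_i}B+mq^4\Lambda M2^{-\Lambda}\Big).
\]
For $C_0$ large, this is at most $\sqrt{d_iV_i}+V_i$ with $V_i=O(\theta w_i/\Lambda+\theta M/n)$. On the exceptional event take $V_i=O(q\Lambda M)$, which adds $O(\theta M/n)$ to its mean. Lemma~\ref{lem:weights} now gives $\E\sum_iV_i=O(\theta M)$.

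\emph{The three estimates.} With $\kappa=\rho_{s_i}$ and $k$ uniform below $m$, we have $Q(v,\cdot)=\ell_i(v)$. Put $\hat\ell_i(v)=\hat Q(v,\cdot)$, and let $\tilde\ell_i$ be its average over $v\sim\mu_i$.

With $\kappa=-\rho'$ and $k=m$, integration by parts gives
\[
Q(v,\top)=\E\,\frac1\delta\int_0^\delta\int\rho(x)\gamma_i'(x+\eta)\,dx\,d\eta ,
\]
where $\gamma_i$ is computed in the state $(z^m,s)$. Its average over $v\sim\mu_i$ is within a factor $e^{\delta}$ of $\bar d_i$. Let $\hat d_i$ be the positive part of the corresponding average of $\hat Q$. The extra errors sum to $O(\delta\sum_i\bar d_i)=O(\theta M)$, and we add them to the $V_i$.

Finally, for given staircases the integrals in $Y$ are short sums of elementary terms. The expectations over $\zeta$, $k'$ and $v\sim\mu_i$ can be sampled without queries. This provides the unbiased estimates of $\hat\ell_i(v)$ required in (c). To compute $\tilde\ell_i$ and $\hat d_i$, replace these expectations by means of polynomially many samples. Doing so preserves $\E\tilde\ell_i$ and causes an expected error of at most $\theta M/n$, which we also add to $V_i$. This proves (a) and (c), and (b) follows from \eqref{eq:bias}. All $O(nqB)$ queries can be made in one round.
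\end{proof}

\section{Measure-Preserving Polymorphisms and Chains}\label{sec:chains}

It remains to prove Proposition~\ref{prop:chain}. The relation on pairs used below follows Kolmogorov and \v Zivn\'y \cite{KZ13}. In this section $k$ is again the arity of $\cP$.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $\cC$ be the cone of functions $h:[q]^2\to\R$ that admit $\cP$. It is closed under transposition. By measure preservation, it is also closed under adding functions of one variable, and each operation in the support of $\cP$ returns one of its arguments. Therefore, for $h,h'\in\cC$ and non-empty $S\subseteq[q]$,
\begin{equation}\label{eq:compose}
(x,z)\mapsto\min_{y\in S}\big(h(x,y)+h'(y,z)\big)\quad\text{belongs to }\cC .
\end{equation}
To check this, apply the operations to minimizing values of $y$; the results stay in $S$.

For ordered pairs $ab$ and $cd$ of distinct elements, put
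\[
h[ab,cd]=h(a,c)+h(b,d)-h(a,d)-h(b,c).
\]
Write $ab\sim cd$ if $h[ab,cd]<0$ for some $h\in\cC$. This relation is symmetric, and it is preserved by reversing both pairs. After scaling and adding functions of one variable, a witness $h$ equals $0$ at $(a,c),(b,d)$ and $1$ at $(a,d),(b,c)$. Applying \eqref{eq:compose} with $S=\{c,d\}$ to two such witnesses shows that $\sim$ is transitive.

We never have $ab\sim ba$. Otherwise, identify $a$ with $0$ and $b$ with $1$. Then some $h\in\cC$ equals $xy$ on $\{0,1\}^2$. Let $u_1,u_2\in\{0,1\}^k$ be the first two unit vectors. The polymorphism inequality gives $\E[p(u_1)p(u_2)]\le0$. But transitive symmetry gives $p(u_1)=p(u_2)$, so this expectation equals $\E p(u_1)=1/k$.

Call a pair \emph{active} if it is related to some pair. On active pairs $\sim$ is an equivalence relation, and reversal maps each class to a different class. Choose one class from each such couple, and let $\cT$ be the union of the chosen classes. Then
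\begin{equation}\label{eq:sign}
h[ab,cd]\le0\qquad\text{for all }h\in\cC\text{ and }ab,cd\in\cT,
\end{equation}
because a positive value would give $ab\sim dc$.

The directed graph $\cT$ is acyclic. Suppose $a_1a_2,\dots,a_ra_1$ were a cycle, and put $a_{r+1}=a_1$. Choose $h\in\cC$ with $h[a_1a_2,a_1a_2]<0$. The sum $\sum_jh[a_ja_{j+1},a_1a_2]$ is negative by \eqref{eq:sign}, yet it telescopes to zero.

Take any total order extending $\cT$, and let $a<b$ and $c<d$. If $h[ab,cd]\ne0$ for some $h\in\cC$, then both pairs are active and so lie in $\cT$. Hence $h[ab,cd]\le0$ in all cases. If $f$ admits $\cP$, then fixing all but two coordinates gives a member of $\cC$, because $p(a,\dots,a)=a$. Thus $f$ satisfies \eqref{eq:dr}. On a product of chains this implies submodularity: raise the coordinates with $x_i>y_i$ one at a time to get $f(x\vee y)-f(y)\le f(x)-f(x\wedge y)$.

Each relation $ab\sim cd$ is decided by a linear program in the $q^2$ values of $h$. So the order can be computed from $\cP$ without any queries to $f$.
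\end{proof}

\begin{thebibliography}{FKM+22}\small

\bibitem[ALS20]{ALS20} B. Axelrod, Y. P. Liu and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020. arXiv:1909.00171.

\bibitem[Bac19]{Bach19} F. Bach. Submodular functions: from discrete to continuous domains. \emph{Math. Program.} 175, 2019.

\bibitem[BR15]{BR15} J. Brown-Cohen and P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.

\bibitem[BT87]{BT87} B. Bollob\'as and A. Thomason. Threshold functions. \emph{Combinatorica} 7, 1987.

\bibitem[CCK21]{CCK21} D. Chakrabarty, Y. Chen and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.

\bibitem[CGJS23]{CGJS23} D. Chakrabarty, A. Graur, H. Jiang and A. Sidford. Parallel submodular function minimization. NeurIPS 2023. arXiv:2309.04643.

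\bibitem[CLSW17]{CLSW17} D. Chakrabarty, Y. T. Lee, A. Sidford and S. C. Wong. Subquadratic submodular function minimization. STOC 2017.

\bibitem[DBW12]{DBW12} J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22, 2012.

\bibitem[FKM+22]{FKMTT22} S. Fujishige, T. Kir\'aly, K. Makino, K. Takazawa and S. Tanigawa. Minimizing submodular functions on diamonds via generalized fractional matroid matchings. \emph{J. Combin. Theory Ser. B} 157, 2022.

\bibitem[KL08]{KL08} A. Krokhin and B. Larose. Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. \emph{SIAM J. Discrete Math.} 22, 2008.

\bibitem[KT\v Z15]{KTZ15} V. Kolmogorov, J. Thapper and S. \v Zivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM J. Comput.} 44, 2015.

\bibitem[Kui11]{Kui11} F. Kuivinen. On the complexity of submodular function minimisation on diamonds. \emph{Discrete Optim.} 8, 2011.

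\bibitem[K\v Z13]{KZ13} V. Kolmogorov and S. \v Zivn\'y. The complexity of conservative valued CSPs. \emph{J. ACM} 60, 2013.

\bibitem[Mod27]{Mod27} \emph{A polynomial time algorithm for minimizing submodular functions on modular lattices.} Preprint, arXiv:2612.47210.

\bibitem[RS13]{RS13} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

\bibitem[She17]{She17} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.

\bibitem[T\v Z16]{TZ16} J. Thapper and S. \v Zivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016.

\bibitem[Zha+25]{ZAT25} B. H. Zhang et al. Expected variational inequalities. ICML 2025.

\bibitem[Zin03]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

\end{thebibliography}

\end{document}
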